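\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\rd}[1]{\lfloor #1\rfloor_b}

\title{The Exact Limit of Lexicographic Approximation\\ with Weight-Based Priorities\\ in Matching and Matroid Intersection}
\author{Claude}
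\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lexicographically maximal matching, or common independent set of two matroids, is known to have at least $\alpha/2$ of the maximum weight when distinct weights differ by a factor of at least $\alpha\in(1,2]$.
We determine how far this improves if the weight values may first be merged and reordered into priority classes, with equal weights kept in the same class.
For every finite set $W$ of weight values, the best ratio is an explicit number $1/\Phi(W)$.
We construct a single bipartite graph on which no choice of classes exceeds this ratio by more than a prescribed $\varepsilon>0$, even with the best tie-breaking.
Conversely, a random choice depending only on $W$ achieves the ratio in expectation.
The worst case for a given $\alpha$ is $1/(2-\alpha^h+2h(1-1/\alpha))$ with $h=\lfloor\log_\alpha 2\rfloor$, which is larger than $\alpha/2$ whenever $\alpha<2$.
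For unrestricted weights the limit is $1/\ln 4$, and it is $1/(2q(2^{1/q}-1))$ if one takes the best of $q$ choices fixed before the instance is seen.

\bigskip
\noindent\textbf{Keywords:} Rank-maximal matching, Matroid intersection, Weight classes, Lower bound, Martingale coupling
\end{abstract}

\section{Introduction}
A rank-maximal, or \emph{lex-maximal}, matching is defined by an ordered partition of the edges into priority classes: its numbers of edges in the successive classes form a lexicographically largest vector.
Such a matching can be computed class by class with unweighted augmentations \cite{IKMMP}, so it is natural to use it as a substitute for a maximum-weight matching.
B\'erczi, Kir\'aly, Yamaguchi, and Yokoi \cite{BKYY} analyzed this substitute, for matching and for matroid intersection, when each weight value forms its own class.
They proved that it achieves the ratio $\alpha/2$ if distinct weights differ by a factor of at least $\alpha\in(1,2]$, and that a path with three edges makes the bound tight.

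One class per weight value is only one way to turn weights into priorities.
In their work on robust matchings, Matuschke, Skutella, and Soto \cite{MSS} merged the weights along a randomly shifted grid of powers of $2$.
This yields the ratio $1/\ln4\approx0.721$ for arbitrary weights, which is better than $\alpha/2$ for $\alpha<1/\ln 2$.
They showed that the analysis of this particular grid is tight for their robustness objective \cite[Remark~4]{MSS}, but that does not exclude a better choice of classes.
The choice does matter in related problems.
Randomly shifted classes are used for the intersection of several matroids in \cite{ST}, and Taziki and Zenklusen \cite{TZ} use classes of varying random widths in their improved algorithm for set packing.

We find the best ratio that a lex-maximal solution can guarantee when the priority of an element is a function of its weight.
For each finite set of weight values, Theorem~\ref{thm:barrier} constructs one bipartite graph that is bad for all such functions at once, and Theorem~\ref{thm:attain} gives a random function that meets the resulting bound.
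It follows that $\alpha/2$ can be improved for every $\alpha\in(1,2)$, and we determine by exactly how much.
In contrast, $1/\ln 4$ cannot be improved for unrestricted weights, even if the function is chosen after inspecting the graph (Corollary~\ref{cor:alpha}).
We also determine, for unrestricted weights, the best ratio of a fixed list of $q$ functions (Theorem~\ref{thm:list}).
As a by-product, we obtain the optimal randomized robustness of matchings and matroid intersection for $\sqrt2\le\alpha\le2$ (Theorem~\ref{thm:robust}).

\section{Results}
Let $W=\{w_1,\dots,w_k\}$ be a set of reals with $w_1>\dots>w_k>0$.
It is \emph{$\alpha$-dispersed} if $w_i\ge\alpha w_{i+1}$ for all $i<k$.
An \emph{instance over $W$} is a triple $I=(E,\cF,w)$, where $w\colon E\to W$, and $\cF\subseteq 2^E$ consists either of the matchings of a graph with edge set $E$ or of the common independent sets of two matroids on $E$.
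We write $\opt(I)$ for the largest weight $w(X)=\sum_{e\in X}w(e)$ of a solution $X\in\cF$.
The instance is \emph{bipartite} if $\cF$ consists of the matchings of a simple bipartite graph.
Note that a bipartite instance is of both kinds.

A \emph{rule} is a map $\varphi\colon W\to\ZZ_{>0}$.
It defines the classes $C_n\coloneqq\{\,e\in E\mid\varphi(w(e))=n\,\}$, and a solution $Z\in\cF$ is \emph{$\varphi$-maximal} if $(|Z\cap C_1|,|Z\cap C_2|,\dots)$ is lexicographically largest over $\cF$.
The rule is \emph{monotone} if $\varphi(w_1)\le\dots\le\varphi(w_k)$.
For example, the rule $\varphi(w_i)=i$ is the one studied in \cite{BKYY}, and a constant rule asks for a solution of maximum cardinality.
As $\varphi$-maximal solutions may differ in weight, we denote their smallest and largest weights by $\lex^-_\varphi(I)$ and $\lex^+_\varphi(I)$, respectively.
The only restriction on a rule is that equal weights receive equal priorities.
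Without it, one could simply make an optimal solution the first class.

For $1\le i\le j\le k$, define
\begin{equation}\label{eq:Phi}
\Phi_{ij}\coloneqq 2-\frac{w_i}{w_j}+2\sum_{t=i}^{j-1}\Bigl(1-\frac{w_{t+1}}{w_t}\Bigr),
\qquad
\Phi(W)\coloneqq\max\{\,\Phi_{ij}\mid i\le j,\ w_i\le 2w_j\,\}.
\end{equation}
We have $\Phi(W)\ge\Phi_{11}=1$.
The two main theorems identify $1/\Phi(W)$ as the best possible ratio.

\begin{theorem}\label{thm:barrier}
For every $W$ and $\varepsilon>0$, there is a bipartite instance $I$ over $W$ such that every rule $\varphi$ satisfies
\[\lex^+_\varphi(I)\le\Bigl(\frac1{\Phi(W)}+\varepsilon\Bigr)\opt(I).\]
\end{theorem}

\begin{theorem}\label{thm:attain}
For every $W$, there is a random monotone rule $\varphi$ such that every instance $I$ over $W$ satisfies
\[\EE\bigl[\lex^-_\varphi(I)\bigr]\ge\frac{\opt(I)}{\Phi(W)}.\]
\end{theorem}

Thus, in the worst case, nothing is gained over this random rule by looking at the graph, by using non-monotone rules, or by selecting the heaviest $\varphi$-maximal solution.
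Maximizing $\Phi(W)$ gives the counterpart of the bound $\alpha/2$.

\begin{corollary}\label{cor:alpha}
Let $1<\alpha\le2$ and $h\coloneqq\lfloor\log_\alpha2\rfloor$.
The minimum of the best ratio $1/\Phi(W)$ over all $\alpha$-dispersed sets $W$ is
\[\rho(\alpha)\coloneqq\frac1{2-\alpha^h+2h(1-1/\alpha)},\]
and it is attained by $W=\{1,\alpha,\dots,\alpha^h\}$.
We have $\rho(\alpha)>\alpha/2$ for $\alpha<2$.
The infimum of $1/\Phi(W)$ over all finite sets $W$ is $1/\ln4$, and no finite set attains it.
\end{corollary}

The following table compares the two bounds.
\[
\begin{array}{c|ccccccc}
\alpha&\to1&1.1&1.2&\sqrt2&1.6&1.8&2\\\hline
\alpha/2&0.500&0.550&0.600&0.707&0.800&0.900&1\\
\rho(\alpha)&0.721&0.755&0.786&0.854&0.870&0.918&1
\end{array}
\]

Suppose next that only $q$ rules may be tried, and that they are chosen knowing $W$ but not the instance.
Let
\[c_q\coloneqq\frac1{2q(2^{1/q}-1)}.\]
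Since $(2^x-1)/x$ increases with $x>0$, the sequence $c_q$ increases from $c_1=1/2$ toward $1/\ln4$.

\begin{theorem}\label{thm:list}
Let $q$ be a positive integer.
\begin{enumerate}
\item[\textup{(a)}] For every $W$, there are monotone rules $\varphi_1,\dots,\varphi_q$ such that $\max_r\lex^-_{\varphi_r}(I)\ge c_q\,\opt(I)$ for every instance $I$ over $W$.
\item[\textup{(b)}] Let $W=\{1,\alpha^{-1},\dots,\alpha^{-m}\}$, where $\alpha>1$ and $\alpha^m\ge4$.
For all rules $\varphi_1,\dots,\varphi_q$ and every $\varepsilon>0$, there is a bipartite instance $I$ over $W$ with $\max_r\lex^+_{\varphi_r}(I)\le(\alpha c_q+\varepsilon)\opt(I)$.
\end{enumerate}
\end{theorem}

Letting $\alpha\to1$ shows that $c_q$ is the exact ratio of $q$ fixed rules for unrestricted weights.
Taking $q=1$ shows that no single fixed rule beats $\alpha/2$ on this $\alpha$-dispersed set.
Hence the improvement in Corollary~\ref{cor:alpha} requires a choice among several rules.

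Our last result concerns robustness against an unknown cardinality bound \cite{HR,MSS}.
Let $Z^{(p)}$ consist of $p$ heaviest elements of $Z$, or of all of $Z$ if $|Z|<p$.
A random solution $Z\in\cF$ is \emph{$c$-robust} if $\EE[w(Z^{(p)})]\ge c\,w(X)$ for every $p\ge1$ and every $X\in\cF$ with $|X|\le p$.

\begin{theorem}\label{thm:robust}
The random rule in Theorem~\ref{thm:attain} can be chosen so that any selection of $\varphi$-maximal solutions is $1/\Phi(W)$-robust.
For $\sqrt2\le\alpha\le2$, the largest $c$ such that every instance over an $\alpha$-dispersed set has a $c$-robust random solution is $\rho(\alpha)=\alpha/(4\alpha-\alpha^2-2)$.
\end{theorem}

The second statement covers all random solutions, whether or not they come from rules.

\section{Proofs}
The theorems follow from three lemmas.
The first supplies all the bad examples.
In these examples, the fate of a rule is decided by the lightest weight in its first nonempty class.

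\begin{lemma}\label{lem:graph}
Let $a_0>\dots>a_m$ be elements of $W$, and let $\mu_1,\dots,\mu_{m+1}$ be nonnegative reals, not all zero.
Put
\[A_\ell\coloneqq a_\ell\Bigl(\sum_{j=1}^{m+1}\mu_j+\sum_{j=1}^{\ell}\mu_j\Bigr)\quad(0\le\ell\le m),
\qquad
B\coloneqq a_0\mu_{m+1}+2\sum_{j=1}^m a_j\mu_j.\]
For a rule $\varphi$, let $\ell(\varphi)$ be the largest index $\ell\in\{0,\dots,m\}$ that minimizes $\varphi(a_\ell)$.
Then, for every $\varepsilon>0$, there is a bipartite instance $I$ over $W$ such that $\lex^+_\varphi(I)\le(A_{\ell(\varphi)}/B+\varepsilon)\opt(I)$ for every rule $\varphi$.
\end{lemma}

The other two lemmas supply the good rules.
The class boundaries in \cite{MSS} halve at each step.
We require them to do so only in conditional expectation, which lets us place them exactly at the weight values.

\begin{definition}
A \emph{halving sequence} is a random sequence $b=(b_1,\dots,b_L)$ of fixed length, with finitely many outcomes, such that $b_1\ge\dots\ge b_L=0$ and
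\[\EE[\,b_{n+1}\mid b_1,\dots,b_n\,]\le b_n/2\qquad(1\le n<L).\]
It defines a monotone rule $\varphi_b(x)\coloneqq\min\{\,n\mid b_n\le x\,\}$ and a rounded value $\rd{x}\coloneqq b_{\varphi_b(x)}\le x$ for $x\in W$.
\end{definition}

\begin{lemma}\label{lem:round}
Let $b$ be a halving sequence and $(E,\cF,w)$ an instance over $W$.
For each outcome of $b$, let $Z$ be any $\varphi_b$-maximal solution.
Then, for every $p\ge1$ and every fixed $X\in\cF$ with $|X|\le p$,
\[\EE\bigl[w(Z^{(p)})\bigr]\ge\sum_{e\in X}\EE\bigl[\rd{w(e)}\bigr].\]
\end{lemma}

\begin{lemma}\label{lem:sequence}
For every $W$, there is a halving sequence $b$ with $\EE[\rd{x}]\ge x/\Phi(W)$ for all $x\in W$.
\end{lemma}

We first derive the results from these lemmas, and then prove the lemmas in Sections~\ref{sec:graph}--\ref{sec:sequence}.

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Take $i\le j$ attaining the maximum in \eqref{eq:Phi}, and rename $w_i,\dots,w_j$ as $a_0,\dots,a_m$.
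Apply Lemma~\ref{lem:graph} with
\[\mu_t\coloneqq\frac1{a_t}-\frac1{a_{t-1}}\quad(1\le t\le m),\qquad\mu_{m+1}\coloneqq\frac2{a_0}-\frac1{a_m}.\]
These numbers are nonnegative because $a_0\le2a_m$, and their sum is $1/a_0$.
As $\mu_1+\dots+\mu_\ell=1/a_\ell-1/a_0$, we get $A_\ell=1$ for every $\ell$.
Moreover,
\[B=2-\frac{a_0}{a_m}+2\sum_{t=1}^m\Bigl(1-\frac{a_t}{a_{t-1}}\Bigr)=\Phi(W).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
Take $b$ from Lemma~\ref{lem:sequence} and let $\varphi=\varphi_b$.
Apply Lemma~\ref{lem:round} with an optimal solution $X$, a lightest $\varphi$-maximal solution $Z$, and $p>|E|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alpha}]
For an integer $m\ge0$ and $\gamma\in(1,2]$, let $f_m(\gamma)\coloneqq2-\gamma^m+2m(1-1/\gamma)$.
Then
\[f_{m+1}(\gamma)-f_m(\gamma)=(1-1/\gamma)(2-\gamma^{m+1}),\qquad f_m'(\gamma)=m\gamma^{-2}(2-\gamma^{m+1}).\]
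By the first identity, $g(\gamma)\coloneqq\max_mf_m(\gamma)$ coincides with $f_m$ on $[2^{1/(m+1)},2^{1/m}]$ for each $m\ge1$.
In particular, $g(\alpha)=1/\rho(\alpha)$.
By the second identity, $g$ is nonincreasing on each of these intervals, and hence on $(1,2]$.

Let $W$ be $\alpha$-dispersed, and let $i<j$ with $w_i\le2w_j$.
Put $m=j-i$ and $\gamma=(w_i/w_j)^{1/m}\in[\alpha,2]$.
The AM--GM inequality gives $\sum_{t=i}^{j-1}w_{t+1}/w_t\ge m/\gamma$, so $\Phi_{ij}\le f_m(\gamma)\le g(\gamma)\le g(\alpha)$.
Also $\Phi_{ii}=f_0(\alpha)\le g(\alpha)$.
Thus $\Phi(W)\le g(\alpha)$.
Equality holds for $W=\{1,\alpha,\dots,\alpha^h\}$, where $\Phi_{1,h+1}=f_h(\alpha)$.

The numbers $g(2^{1/m})=2m(1-2^{-1/m})$ are smaller than $\ln4$ and converge to it.
As every finite set is $2^{1/m}$-dispersed for some $m$, the statement on the infimum follows.
Finally, $g(\alpha)<\ln4<\sqrt2\le2/\alpha$ for $\alpha\le\sqrt2$, while $2/\alpha-g(\alpha)=(2-\alpha)^2/\alpha>0$ for $\sqrt2<\alpha<2$.
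\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
(a) We use $q$ equally spaced shifts of the grid in \cite{MSS}.
For $r=1,\dots,q$, list the numbers $2^{z+r/q}$ $(z\in\ZZ)$ lying in $[w_k/2,w_1]$ in decreasing order, and append $0$.
This is a deterministic halving sequence; let $\varphi_r$ be its rule.
The $q$ rounded values of $x\in W$ are the $q$ largest integer powers of $2^{1/q}$ not exceeding $x$.
Their average is at least $\frac xq\sum_{s=1}^q2^{-s/q}=c_qx$.
Applying Lemma~\ref{lem:round} to each sequence and averaging over $r$ proves (a).

(b) We use Lemma~\ref{lem:graph} with $a_\ell=\alpha^{-\ell}$ for $0\le\ell\le m$.
Let $D\coloneqq\{a_{\ell(\varphi_1)},\dots,a_{\ell(\varphi_q)}\}$ and $x_1\coloneqq\max D$.
If $x_1\le1/2$, set $\mu_{m+1}=1$ and all other $\mu_j$ to $0$.
Then $A_{\ell(\varphi_r)}/B\le1/2\le\alpha c_q$ for all $r$.

Suppose that $x_1>1/2$.
Let $x_1>\dots>x_s$ be the elements of $D$ that are at least $x_1/2$, and put $x_{s+1}\coloneqq x_1/2$.
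For $t\le s$ we have $x_t>1/4\ge a_m$, so $x_t/\alpha=a_{j_t}$ for some $j_t\in\{1,\dots,m\}$.
Set $\mu_{j_t}\coloneqq1/x_{t+1}-1/x_t$ for $t\le s$, and set all other $\mu_j$ to $0$.
Their sum is $1/x_1$.
If $a_\ell=x_t$ with $t\le s$, then $j_u\le\ell$ holds exactly for $u<t$, and hence $A_\ell=x_t(1/x_1+1/x_t-1/x_1)=1$.
If $a_\ell<x_1/2$, then $A_\ell\le2a_\ell/x_1<1$.
Thus $A_{\ell(\varphi_r)}\le1$ for all $r$.
The $s$ ratios $x_t/x_{t+1}$ have product $2$, so the AM--GM inequality and $s\le q$ give
\[B=\frac2\alpha\sum_{t=1}^s\Bigl(\frac{x_t}{x_{t+1}}-1\Bigr)\ge\frac{2s(2^{1/s}-1)}\alpha=\frac1{\alpha c_s}\ge\frac1{\alpha c_q}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
The first statement is the combination of Lemmas~\ref{lem:round} and \ref{lem:sequence}.
By Corollary~\ref{cor:alpha}, it provides a $\rho(\alpha)$-robust random solution, and $1/\rho(\alpha)=4-\alpha-2/\alpha$ for $\sqrt2\le\alpha\le2$.
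For the converse, take the path with edge weights $1,\alpha,1$, as in \cite{HR,MSS,BKYY}.
Both of its maximal matchings $Z$ satisfy
\[(2/\alpha-1)\,w(Z^{(1)})+(1-1/\alpha)\,w(Z^{(2)})=1,\]
and the left-hand side is at most $1$ for the other matchings.
The optimal weights for $p=1$ and $p=2$ are $\alpha$ and $2$.
Taking expectations for a $c$-robust random matching gives $c(4-\alpha-2/\alpha)\le1$.
\end{proof}

\subsection{Hard Instances: Proof of Lemma~\ref{lem:graph}}\label{sec:graph}
A rule can err in two ways.
If its first class is narrow, one heavy edge may block two slightly lighter edges, as on a path with three edges.
If its first class is wide, light edges may displace heavy ones.
To force the second error regardless of tie-breaking, we replace each edge of the path by a triangular bipartite graph, in which admitting one more weight value replaces the entire maximum matching.
The triangular graph is the one used by Gamlath et al.~\cite{GKMSW} for online matching, and a similar forcing appears in \cite[Remark~4]{MSS}.

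For $1\le j\le m+1$ and a positive integer $n$, define a graph $H_j(n)$ as follows.
It has four layers $V_1,V_2,V_3,V_4$, each with $n+m$ vertices numbered $1,\dots,n+m$.
\emph{Joining two layers at level $i$}, where $0\le i\le m$, means adding an edge of weight $a_i$ between vertex $x$ of one layer and vertex $y$ of the other whenever $x+y=n+i+1$.
These edges perfectly match the first $n+i$ vertices of the two layers.
We join $V_2$ and $V_3$ at every level $i\in\{0,\dots,m\}$.
We join $V_1$ and $V_2$, and also $V_3$ and $V_4$, at every level $i$ with $j\le i\le m$.
The resulting graph is simple and bipartite.
It has a matching of weight at least $2na_j$ if $j\le m$, and a matching of weight $na_0$ if $j=m+1$.

For a positive integer $N$, let $I$ be the matching instance on the disjoint union of the graphs $H_j(n_j)$ for $1\le j\le m+1$, where $n_j\coloneqq\lfloor N\mu_j\rfloor+1$.
Then $\opt(I)\ge NB$.
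Fix a rule $\varphi$ and a $\varphi$-maximal matching $Z$, and write $\ell=\ell(\varphi)$.

\begin{claim}
The weight of $Z$ inside $H_j(n_j)$ is at most $2n_ja_\ell+2ma_0$ if $j\le\ell$, and at most $n_ja_\ell+2ma_0$ if $j>\ell$.
\end{claim}

\begin{proof}
Write $n=n_j$, and let $F$ be the set of edges of $H_j(n)$ in the first nonempty class.
Then $F$ contains all edges of level $\ell$ in $H_j(n)$ and no edge of a larger level.
Moreover, $Z\cap F$ is a maximum-cardinality matching in $F$.

Let $U$ consist of the first $n+\ell$ vertices of all four layers if $j\le\ell$, and of the first $n+\ell$ vertices of $V_2$ and $V_3$ if $j>\ell$.
Every edge of $F$ has both ends in $U$.
Also, $F$ contains a perfect matching of $U$: take the level-$\ell$ edges between $V_1$ and $V_2$ and between $V_3$ and $V_4$ in the first case, and those between $V_2$ and $V_3$ in the second.
Hence $Z\cap F$ is a perfect matching of $U$.

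The vertex numbers in $U$ have average $(n+\ell+1)/2$.
The two numbers on an edge of $F$ sum to at most $n+\ell+1$, with equality only at level $\ell$.
Therefore every edge of $Z\cap F$ has level $\ell$, and $w(Z\cap F)$ is $2(n+\ell)a_\ell$ in the first case and $(n+\ell)a_\ell$ in the second.
Each remaining edge of $Z$ in $H_j(n)$ covers one of the $2(m-\ell)$ vertices of $(V_2\cup V_3)\setminus U$ and has weight at most $a_0$.
The claimed bounds follow.
\end{proof}

Summing over $j$ and using $n_j\le N\mu_j+1$, we obtain $w(Z)\le NA_\ell+2(m+1)^2a_0$.
The additive term depends on neither $N$ nor $\varphi$, so taking $N$ sufficiently large proves the lemma.

\subsection{Rounding: Proof of Lemma~\ref{lem:round}}\label{sec:round}
We transform $X$ into a lex-maximal solution by the exchanges of \cite{BKYY}, while revealing the classes one at a time.
Each exchange gains one element of the current class and loses at most two elements whose classes are not yet revealed.
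Bounding such a loss by conditioning on the revealed boundaries is an idea also used in \cite{TZ}.

Let $\cG\subseteq2^E$, let $C_1,\dots,C_n$ be disjoint, possibly empty, subsets of $E$, and let $R\coloneqq E\setminus(C_1\cup\dots\cup C_n)$.
For $0\le t\le n$, call $Y\in\cG$ \emph{$t$-maximal in $\cG$} if $(|Y\cap C_1|,\dots,|Y\cap C_t|)$ is lexicographically largest over $\cG$.
Consider the following property of $\cG$, required for all choices of $C_1,\dots,C_n$.

\begin{itemize}
\item[(EX)] If $Y$ is $(n-1)$-maximal but not $n$-maximal in $\cG$, then there is $Y'\in\cG$ such that $|Y'\cap C_t|=|Y\cap C_t|$ for $t<n$, $|Y'\cap C_n|=|Y\cap C_n|+1$, and $Y'\cap R$ is obtained from $Y\cap R$ by deleting at most two elements.
\end{itemize}

Matchings and common independent sets of two matroids satisfy (EX) by \cite[Lemmas~3.2 and 3.3]{BKYY}, applied to weights that are constant on each of $C_1,\dots,C_n,R$ and decrease in this order.
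Those lemmas allow $Y'$ to contain elements of $R\setminus Y$, which we simply delete.

\begin{claim}\label{cl:truncate}
The family $\cF_p\coloneqq\{\,Y\in\cF\mid|Y|\le p\,\}$ satisfies \textup{(EX)}.
\end{claim}

\begin{proof}
Let $Y$ be $(n-1)$-maximal but not $n$-maximal in $\cF_p$.
Some member of $\cF_p$ has the same counts as $Y$ in $C_1,\dots,C_{n-1}$ and a larger count in $C_n$.
Hence $|Y\setminus R|<p$, and $Y$ is not $n$-maximal in $\cF$.
If a member of $\cF$ lexicographically exceeded $Y$ on $C_1,\dots,C_{n-1}$, then so would one of its subsets of size at most $|Y\setminus R|+1\le p$, which is impossible.
Thus $Y$ is $(n-1)$-maximal in $\cF$, and (EX) for $\cF$ gives a set $Y'\in\cF$ with $|Y'|\le|Y|+1$.
If $|Y'|\le p$, we are done.
Otherwise $|Y|=p$ and $Y'\cap R=Y\cap R\neq\emptyset$, and we delete one element of $Y'\cap R$.
\end{proof}

Now let $C_1,\dots,C_L$ be the classes of $\varphi_b$.
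They partition $E$, and $C_1,\dots,C_n$ are determined by $b_1,\dots,b_n$.
Start with $X_0\coloneqq X$.
For $n=1,\dots,L$, obtain an $n$-maximal set $X_n\in\cF_p$ from the $(n-1)$-maximal set $X_{n-1}$ by applying Claim~\ref{cl:truncate} as often as needed, say $d_n\ge0$ times.
We always take the first admissible $Y'$ in a fixed ordering of $\cF_p$.
Then $X_n$ and $d_n$ are functions of $b_1,\dots,b_n$.

Let $v(Y)\coloneqq\sum_{e\in Y}\rd{w(e)}$ and $b_{L+1}\coloneqq0$.
An element of $C_n$ has rounded weight $b_n$, and an element of a later class has rounded weight at most $b_{n+1}$.
Hence $v(X_n)-v(X_{n-1})\ge d_n(b_n-2b_{n+1})$, and
\[\EE\bigl[v(X_n)-v(X_{n-1})\bigr]\ge\EE\Bigl[d_n\bigl(b_n-2\,\EE[\,b_{n+1}\mid b_1,\dots,b_n\,]\bigr)\Bigr]\ge0.\]
Summing over $n$ gives $\EE[v(X_L)]\ge\EE[v(X)]$.

It remains to compare $Z^{(p)}$ with $X_L$.
Suppose that $X_L$ is lexicographically larger, with the first difference in $C_t$.
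Then $Z^{(p)}$ has fewer than $p$ elements in $C_1\cup\dots\cup C_t$.
Since $\varphi_b$ is monotone, $Z^{(p)}$ contains all elements of $Z$ in these classes.
So $X_L$ is lexicographically larger than $Z$, a contradiction.
As $X_L$ is $L$-maximal in $\cF_p$, the sets $Z^{(p)}$ and $X_L$ have the same count in every class.
We conclude that $w(Z^{(p)})\ge v(Z^{(p)})=v(X_L)$, and taking expectations proves the lemma.

\subsection{Class Boundaries: Proof of Lemma~\ref{lem:sequence}}\label{sec:sequence}
We build a Markov chain on $W\cup\{0\}$ that halves in expectation and visits each weight a prescribed expected number of times.
The chain is allowed to move upward, and its successive minima will be the boundaries.
We obtain it from the following finite case of the martingale coupling theorem.
Write $x^+\coloneqq\max\{x,0\}$, and let $\delta_x$ be the unit mass at $x$.

\begin{lemma}[cf.~Strassen \cite{Strassen}]\label{lem:strassen}
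Let $\sigma$ and $\tau$ be finitely supported nonnegative measures on $\RR$ with equal total masses and equal first moments.
Suppose that
\begin{equation}\label{eq:convex}
\sum_x\sigma(x)(\theta-x)^+\le\sum_y\tau(y)(\theta-y)^+\qquad\text{for all }\theta\in\RR.
\end{equation}
Then there are probability distributions $K(x,\cdot)$ on the support of $\tau$, one for each $x$ in the support of $\sigma$, such that $K(x,\cdot)$ has mean $x$ and $\sum_x\sigma(x)K(x,y)=\tau(y)$ for all $y$.
\end{lemma}

Let $c\coloneqq1/\Phi(W)\le1$ and $w_{k+1}\coloneqq0$.
The prescribed numbers of visits are $\pi_t\coloneqq2c(1-w_{t+1}/w_t)$ for $1\le t\le k$.
They satisfy
\begin{equation}\label{eq:telescope}
\sum_{t=j}^k\pi_tw_t=2cw_j\qquad(1\le j\le k).
\end{equation}
Define
\[\sigma\coloneqq\delta_{cw_1}+\sum_{t=1}^k\pi_t\delta_{w_t/2},\qquad\tau\coloneqq\delta_0+\sum_{t=1}^k\pi_t\delta_{w_t}.\]
The quantities $\Phi_{ij}$, which arose from the hard instances, reappear when we check \eqref{eq:convex}.

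\begin{claim}
The measures $\sigma$ and $\tau$ satisfy the hypotheses of Lemma~\ref{lem:strassen}.
\end{claim}

\begin{proof}
Their total masses agree, and both first moments equal $2cw_1$ by \eqref{eq:telescope}.
Both measures are supported in $[0,w_1]$, so \eqref{eq:convex} holds with equality for $\theta\le0$ and for $\theta\ge w_1$.
Between consecutive points of $W\cup\{0\}$, its left-hand side is convex in $\theta$ and its right-hand side is affine.
It therefore suffices to consider $\theta=w_j$.
There, the right-hand side minus the left-hand side is $\min\{w_j,cw_1\}-S_j$, where
\[S_j\coloneqq\sum_{t=1}^k\pi_t\bigl[(w_j-w_t/2)^+-(w_j-w_t)^+\bigr].\]
Each bracket is at most $w_t/2$, so $S_j\le cw_1$ by \eqref{eq:telescope}.

Let $i$ be the smallest index with $w_i\le2w_j$.
The bracket equals $0$ for $t<i$, equals $w_j-w_t/2$ for $i\le t<j$, and equals $w_t/2$ for $t\ge j$.
Using \eqref{eq:telescope} again, we get
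\[S_j=w_j\sum_{t=i}^{j-1}\pi_t-c(w_i-w_j)+cw_j=c\,\Phi_{ij}\,w_j\le w_j.\qedhere\]
\end{proof}

Take $K$ from Lemma~\ref{lem:strassen}.
Define a Markov chain $y_1,y_2,\dots$ on $W\cup\{0\}$ by drawing $y_1$ from $K(cw_1,\cdot)$, drawing $y_{s+1}$ from $K(y_s/2,\cdot)$ if $y_s\in W$, and making $0$ absorbing.

\begin{claim}\label{cl:visits}
The expected number of indices $s$ with $y_s=w_t$ is $\pi_t$.
\end{claim}

\begin{proof}
Let $\nu_t\coloneqq K(cw_1,w_t)$ and $P_{tu}\coloneqq K(w_t/2,w_u)$ for $1\le t,u\le k$.
The equations $\sum_x\sigma(x)K(x,w_u)=\tau(w_u)$ say that the row vectors $\pi$ and $\nu$ satisfy $\pi=\nu+\pi P$.
Since $K(w_t/2,\cdot)$ has mean $w_t/2$, the nonnegative matrix $P$ has the positive eigenvector $(w_1,\dots,w_k)^\top$ with eigenvalue $1/2$.
Hence $P^s\to0$, and iteration gives $\pi=\sum_{s\ge0}\nu P^s$.
The $t$th entry of $\nu P^s$ is the probability that $y_{s+1}=w_t$.
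\end{proof}

In particular, the chain reaches $0$ almost surely.
Each step halves its conditional expectation.
By the strong Markov property, every almost surely finite stopping time $T$ therefore satisfies
\begin{equation}\label{eq:tail}
\EE\Bigl[\,\sum_{s\ge T}y_s\Bigm|y_1,\dots,y_T\Bigr]=2y_T.
\end{equation}

Let $T_1\coloneqq1$.
If $y_{T_n}>0$, let $T_{n+1}$ be the first time $s>T_n$ with $y_s<y_{T_n}$; otherwise let $T_{n+1}\coloneqq T_n+1$.
Put $b_n\coloneqq y_{T_n}$ for $1\le n\le k+1$.
This sequence takes values in $W\cup\{0\}$ and decreases strictly until it reaches $0$, so $b_{k+1}=0$.
Applying \eqref{eq:tail} at $T_{n+1}$ and then at $T_n$, we obtain
\[2\,\EE[\,b_{n+1}\mid y_1,\dots,y_{T_n}]
=\EE\Bigl[\,\sum_{s\ge T_{n+1}}y_s\Bigm|y_1,\dots,y_{T_n}\Bigr]
\le\EE\Bigl[\,\sum_{s>T_n}y_s\Bigm|y_1,\dots,y_{T_n}\Bigr]=b_n.\]
As $y_1,\dots,y_{T_n}$ determine $b_1,\dots,b_n$, it follows that $b$ is a halving sequence.

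Finally, fix $w_j\in W$, and let $T$ be the first time with $y_T\le w_j$.
Then $y_T$ is smaller than all earlier terms, so it is the first term of $b$ that is at most $w_j$.
That is, $\rd{w_j}=y_T$.
All visits to $w_j,\dots,w_k$ take place at time $T$ or later.
By \eqref{eq:tail}, Claim~\ref{cl:visits}, and \eqref{eq:telescope},
\[\EE\bigl[\rd{w_j}\bigr]=\frac12\,\EE\Bigl[\,\sum_{s\ge T}y_s\Bigr]\ge\frac12\sum_{t=j}^k\pi_tw_t=cw_j.\]
This proves the lemma.

\begin{remark}
For rational weights, the rule can be sampled in expected polynomial time.
Indeed, $K$ is a nonnegative solution of a linear system with $O(k^2)$ variables, and the expected number of nonzero terms of the chain is $\sum_t\pi_t\le2k$.
\end{remark}

\section{Concluding Remarks}
We have shown that, once the set of weight values is fixed, the worst-case quality of lexicographic optimization with weight-based priorities is governed by a single run of consecutive values lying within a factor of $2$.
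Bipartite matching already realizes this worst case.
The positive results use only (EX), so they hold for every downward-closed family with that property.

Some questions remain.
Our random rule may have exponentially many outcomes, and we do not know whether a fixed list of polynomially many rules, in terms of $|W|$, always attains the exact ratio $1/\Phi(W)$.
Nor have we determined the best ratio of $q$ fixed rules on $\alpha$-dispersed sets for all pairs $(q,\alpha)$.
Finally, our examples limit methods that output one of the $\varphi$-maximal solutions they compute.
They leave open how much can be gained by combining parts of the solutions obtained from different rules.

\begin{thebibliography}{9}
\bibitem{BKYY}
K.~B\'erczi, T.~Kir\'aly, Y.~Yamaguchi, and Y.~Yokoi.
Approximation by lexicographically maximal solutions in matching and matroid intersection problems.
arXiv:2107.09897, 2021.

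\bibitem{GKMSW}
B.~Gamlath, M.~Kapralov, A.~Maggiori, O.~Svensson, and D.~Wajc.
Online matching with general arrivals.
In \emph{Proceedings of FOCS}, 2019. arXiv:1904.08255.

\bibitem{HR}
R.~Hassin and S.~Rubinstein.
Robust matchings.
\emph{SIAM Journal on Discrete Mathematics}, 15(4):530--537, 2002.

\bibitem{IKMMP}
R.~W. Irving, T.~Kavitha, K.~Mehlhorn, D.~Michail, and K.~E. Paluch.
Rank-maximal matchings.
\emph{ACM Transactions on Algorithms}, 2(4):602--610, 2006.

\bibitem{MSS}
J.~Matuschke, M.~Skutella, and J.~A. Soto.
Robust randomized matchings.
\emph{Mathematics of Operations Research}, 43(2):675--692, 2018. arXiv:1705.06631.

\bibitem{ST}
N.~Singer and T.~Thiery.
Better approximation for weighted $k$-matroid intersection.
arXiv:2411.19366, 2024.

\bibitem{Strassen}
V.~Strassen.
The existence of probability measures with given marginals.
\emph{Annals of Mathematical Statistics}, 36(2):423--439, 1965.

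\bibitem{TZ}
M.~Taziki and R.~Zenklusen.
Improved approximation for weighted $k$-set packing via a simple two-phase approach.
arXiv:2611.20724, 2026.
\end{thebibliography}

\end{document}
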